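\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,fullpage,tikz}

\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Sharp bounds for approximate pure stationary Nash equilibria\\ in deterministic graphical games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boros, Gurvich, Milani\v{c}, Oudalov, and Vi\v{c}i\v{c} found a three-person deterministic graphical game with no Nash equilibrium in pure stationary strategies. We determine, for every number $n\ge 3$ of players, how far from equilibrium such a game can be. Let the payoffs lie in $[0,1]$, and set $\eps_3=1/3$ and $\eps_n=1/2$ for $n\ge 4$. Every $n$-person game has an $\eps_n$-equilibrium in pure stationary strategies, and one can be found in polynomial time. No smaller constant works. Moreover, it is NP-hard to distinguish the games with an exact pure stationary equilibrium from those in which every pure stationary profile leaves some player a gain of at least $\eps_n$.

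The two main ingredients are a four-person game with only three payoff values per player and no equilibrium, and a proof that no such three-person game exists. It follows that an $n$-person game with at most $k$ payoff values per player and no stationary equilibrium exists if and only if $n\ge3$, $k\ge3$, and $(n,k)\ne(3,3)$. This criterion is the same for pure and for independently mixed strategies, under either the Markovian or the a priori evaluation.
\end{abstract}

\section{Introduction}

Nash's theorem~\cite{Nas51} provides an equilibrium in mixed strategies for every finite game. For games with perfect information one hopes for more, namely, for a Nash equilibrium (NE) in pure stationary strategies. We consider \emph{deterministic graphical multi-person (DGMP) games}, which extend the two-person zero-sum games of Washburn~\cite{Was90}. The players move a token along a finite digraph, the payoffs depend only on the terminal reached, and all infinite plays count as one outcome $c$.

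An NE in pure stationary strategies exists if the digraph is acyclic~\cite{Gal53,Kuh53} or if there are only two players~\cite{BG03}. Gurvich and Oudalov~\cite{GO14} showed that it may fail to exist with four players. Boros, Gurvich, Milani\v{c}, Oudalov, and Vi\v{c}i\v{c}~\cite{BGMOV} then gave a three-person example with seven positions and four outcomes. For suitable payoffs, their game has no NE in independently mixed strategies either.

Later work identified further classes in which an NE exists. Boros, Franciosa, Gurvich, and Vyalyi~\cite{BFGV24} settled the case of symmetric digraphs. Boros, Gurvich, and Makino~\cite{BGM25} settled the games in which each player controls one position, and the games with at most three terminals in which $c$ is the worst outcome for everybody. Independently mixed strategies were studied further in~\cite{GN24}. For these strategies, under the Markovian evaluation, Hansen and S{\o}lvsten~\cite{HS20} used the example of~\cite{BGMOV} to show that deciding the existence of an NE is $\exists\mathbb R$-complete with $13$ players.

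All these results concern exact equilibria. They do not say how badly existence can fail. Let us call a strategy profile an $\eps$-NE if no player can gain more than $\eps$ by deviating.

\begin{itemize}
\item[($Q_n$):] What is the least $\eps$ such that every $n$-person DGMP game with payoffs in $[0,1]$ has an $\eps$-NE in pure stationary strategies?
\end{itemize}

The example of~\cite{BGMOV}, with equally spaced payoffs, gives the lower bound $1/3$ for $n\ge3$. We know of no better lower bound in the literature. In this paper we answer ($Q_n$) for all $n$. The least such number is
\begin{equation}\label{eq:eps}
\eps_n=\begin{cases}0,& n\le 2,\\ 1/3,& n=3,\\ 1/2,& n\ge 4.\end{cases}
\end{equation}
For $n\ge 3$ this is also the computational threshold: an $\eps_n$-NE can be found in polynomial time, while it is NP-hard to distinguish the games with an NE from the games with no $\eps$-NE for any $\eps<\eps_n$. These statements form our main result, Theorem~\ref{thm:main}.

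The answer is governed by the number of distinct payoff values, or \emph{levels}, of a player. The example of~\cite{BGMOV} uses four levels. We construct an NE-free four-person game with three levels, so that each player only wins, draws, or loses. We also prove that every three-person game with three levels has an NE. This yields all pairs (number of players, number of levels) for which NE-free games exist, in pure as well as in independently mixed strategies (Theorem~\ref{thm:levels}).

There are two by-products. The three-terminal theorem of~\cite{BGM25} extends to any number of terminals, provided that each player has at most three levels on them. Also, seven is the least number of positions of an NE-free game, which answers a question from~\cite{BGMOV}.

Section~\ref{sec:def} fixes the terminology. The four-person game is presented in Section~\ref{sec:example}. Its properties in independently mixed strategies are stated in Section~\ref{sec:mixed} and proved in the appendices. Section~\ref{sec:levels} contains the existence theorem for three levels, and Section~\ref{sec:approx} the main result. The by-products are in Section~\ref{sec:more}, and some remaining questions in Section~\ref{sec:open}.

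\section{Basic definitions}\label{sec:def}

Let $I=\{1,\dots,n\}$ be the set of players and $G=(V,E)$ a finite digraph. Its vertices are \emph{positions} and its arcs are \emph{moves}. We are given a partition $V=V_1\cup\dots\cup V_n\cup V_T$, where player $i$ controls $V_i$, and $V_T$ is the set of \emph{terminals}, that is, of positions with no moves. A move into a terminal is an \emph{exit}. The set of \emph{outcomes} is $A=V_T\cup\{c\}$. A \emph{DGMP game} consists of these data, an initial position $v_0$, and payoffs $u_i:A\to\mathbb R$ for $i\in I$. It is convenient to allow $V_i=\emptyset$ and $v_0\in V_T$. In particular, any game can be viewed as a game with more players, the new ones having no positions and payoff $0$.

A \emph{(pure stationary) strategy profile} $s$ assigns a successor $s(v)$ to each non-terminal position $v$. Following $s$ from $v_0$ gives a walk, called the \emph{play}. Its outcome $g(s)$ is the terminal reached, or $c$ if the play is infinite. An \emph{$i$-deviation} from $s$ is a profile that agrees with $s$ outside $V_i$. The profile $s$ is an \emph{$\eps$-NE} if
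\[
u_i(g(\bar s))\le u_i(g(s))+\eps\qquad\text{for every $i\in I$ and every $i$-deviation $\bar s$ from $s$.}
\]
An \emph{NE} is a $0$-NE, and a game without one is \emph{NE-free}. An $\eps$-NE is \emph{subgame perfect} if it remains an $\eps$-NE for every choice of the initial position. Strategies are pure and stationary unless stated otherwise.

A game is \emph{normalized} if all payoffs lie in $[0,1]$. It is a \emph{$k$-level game} if each $u_i$ takes at most $k$ values on $A$. This puts no bound on the number of terminals. In algorithmic statements the payoffs are rational.

\section{Main example}\label{sec:example}

The game $\Gamma_4$ has four players, four terminals $a_1,a_2,b_1,b_2$, and initial position $v_1$. Its moves and payoffs are given below, where $j\in\{1,2\}$ and $m_1,\dots,m_4$ are arbitrary numbers in the open interval $(0,1)$; see also Figure~\ref{fig:main}.
\[
\begin{array}{c|c|c}
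\text{position}&\text{player}&\text{successors}\\\hline
v_1&1&z_1,\ v_2\\
v_2&2&z_2,\ v_3\\
v_3&3&w_1,\ w_2\\
w_j&3&a_j,\ z_j\\
z_j&4&b_j,\ w_j
\end{array}
\qquad\qquad
\begin{array}{c|ccccc}
&a_1&a_2&b_1&b_2&c\\\hline
u_1&1&m_1&0&m_1&1\\
u_2&m_2&1&m_2&0&1\\
u_3&m_3&m_3&1&1&0\\
u_4&0&0&m_4&m_4&1
\end{array}
\]

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,p/.style={draw,circle,inner sep=2pt},t/.style={draw,inner sep=3pt}]
\node[p] (v1) at (0,0) {$v_1$};
\node[p] (v2) at (1.6,0) {$v_2$};
\node[p] (v3) at (3.6,0) {$v_3$};
\node[p] (z1) at (3,1.3) {$z_1$};
\node[p] (w1) at (5,1.3) {$w_1$};
\node[p] (z2) at (3,-1.3) {$z_2$};
\node[p] (w2) at (5,-1.3) {$w_2$};
\node[t] (a1) at (6.6,1.3) {$a_1$};
\node[t] (a2) at (6.6,-1.3) {$a_2$};
\node[t] (b1) at (1,1.3) {$b_1$};
\node[t] (b2) at (1,-1.3) {$b_2$};
\foreach \x/\y in {v1/v2,v2/v3,v1/z1,v2/z2,v3/w1,v3/w2,w1/a1,w2/a2,z1/b1,z2/b2}
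  \draw[->] (\x) -- (\y);
\foreach \x/\y in {z1/w1,w1/z1,z2/w2,w2/z2}
  \draw[->] (\x) to[bend left=18] (\y);
\end{tikzpicture}
\caption{The digraph of the three-level game $\Gamma_4$.}\label{fig:main}
\end{figure}

\begin{proposition}\label{prop:four}
The game $\Gamma_4$ is NE-free. If $m_1=\dots=m_4=1/2$, then it has no $\eps$-NE for any $\eps<1/2$.
\end{proposition}

\begin{proof}
We find a profitable deviation from an arbitrary profile $s$.

Let $g(s)=c$. Then the play visits some $w_j$, and player $3$ gains by moving to $a_j$.

Let $g(s)=b_j$. If $s(w_j)=z_j$, then player $4$ gains by moving from $z_j$ to $w_j$, which gives $c$. Otherwise $s(w_j)=a_j$, and the play enters $z_j$ from $v_j$. If player $j$ moves to $v_{j+1}$ instead, then no chosen move leads to $z_j$. The new outcome differs from $b_j$, so player $j$ gains.

Let $g(s)=a_j$. If the play visits $z_j$, then player $4$ gains by moving to $b_j$. Otherwise the play is $v_1,v_2,v_3,w_j,a_j$. Put $k=3-j$. If $s(z_k)=b_k$, then player $3$ gains by moving from $v_3$ to $w_k$ and on to $z_k$. If $s(z_k)=w_k$, then player $k$ gains by moving to $z_k$: the outcome becomes $a_k$ or $c$, and her payoff rises from $m_k$ to $1$.

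Finally, if all $m_i$ equal $1/2$, then every positive gain is at least $1/2$.
\end{proof}

We also need the example of~\cite{BGMOV}. With the following equally spaced payoffs and initial position $v_0$, we denote it by $\Gamma_3$.
\[
\begin{array}{c|c|c}
\text{position}&\text{player}&\text{successors}\\\hline
v_0&1&v,\ z\\
v&2&a_1,\ w\\
w&2&a_2,\ z\\
z&3&a_3,\ w
\end{array}
\qquad\qquad
\begin{array}{c|cccc}
&a_1&a_2&a_3&c\\\hline
u_1&1/3&1&0&2/3\\
u_2&2/3&1/3&1&0\\
u_3&1&0&1/3&2/3
\end{array}
\]

\begin{proposition}[\cite{BGMOV}]\label{prop:three}
The game $\Gamma_3$ is NE-free. Hence it has no $\eps$-NE for any $\eps<1/3$.
\end{proposition}

\begin{proof}
We include the short verification. If $g(s)=c$, then player $2$ gains by exiting at $w$. If $g(s)=a_2$, then the play visits $v$ or $z$, whose owner gains by exiting there. If $g(s)=a_1$, then either $s(z)=a_3$ and player $2$ gains by moving through $w$ to $z$, or $s(z)=w$ and player $1$ gains by moving to $z$. If $g(s)=a_3$, then either $s(w)=z$ and player $3$ gains by moving to $w$, or $s(w)=a_2$ and player $1$ gains by moving to $v$.
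\end{proof}

\begin{remark}
Each cycle of $\Gamma_4$ is a copy of the two-person game without a subgame perfect NE from~\cite{AGH10,BEGM12}, on which $\Gamma_3$ is also built. In $\Gamma_3$, player $2$ ranks the extra terminal $a_1$ strictly between the two exits of the cycle, and this creates a fourth level. In $\Gamma_4$, an exit of each cycle serves as the extra terminal for the other cycle, and no fourth level is needed.
\end{remark}

\section{NE-freeness in independently mixed strategies}\label{sec:mixed}

In an \emph{independently mixed} strategy, a player selects a probability distribution on the moves at each of her positions. Under the \emph{Markovian evaluation}, a new move is drawn at every visit to a position. Under the \emph{a priori evaluation}, one move is drawn at each position in advance, independently, and the resulting pure profile is played. In both cases, an NE is a profile at which no player can raise her expected payoff by switching to another independently mixed strategy.

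Boros et al.~\cite[Theorems 1 and 2]{BGMOV} proved that $\Gamma_3$ has no such NE, under either evaluation, when its payoffs on $(a_1,a_2,a_3,c)$ are replaced by
\begin{equation}\label{eq:old}
u_1=(1,4,0,3),\qquad u_2=(5,1,8,0),\qquad u_3=(4,0,1,3).
\end{equation}
The next two theorems achieve the same with three levels and four players. They are proved in Appendices~A and~B.

\begin{theorem}\label{thm:markov}
For all $m_1,\dots,m_4\in(0,1)$, the game $\Gamma_4$ has no NE in independently mixed strategies under the Markovian evaluation.
\end{theorem}

\begin{theorem}\label{thm:apriori}
The game $\Gamma_4$ has no NE in independently mixed strategies under the a priori evaluation if and only if
\begin{equation}\label{eq:apriori}
\frac{m_3}{1-m_1}+\frac{m_3}{1-m_2}<1.
\end{equation}
\end{theorem}

For instance, \eqref{eq:apriori} holds when all $m_i$ equal $1/4$.

\section{Nash-solvability versus the number of levels}\label{sec:levels}

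In a three-level game, call player $i$ \emph{ternary} if $u_i$ takes exactly three values. A ternary player \emph{likes $c$} if $u_i(c)$ is the largest of these values, and \emph{dislikes $c$} if it is the smallest.

\begin{theorem}\label{thm:three}
A three-level DGMP game has an NE, which can be found in polynomial time, in each of the following cases:
\begin{enumerate}[(a)]
\item at most three players are ternary;
\item at most one ternary player likes $c$.
\end{enumerate}
In particular, every three-person three-level game has an NE.
\end{theorem}

An order-preserving change of a player's payoffs does not affect the set of NE. Hence in Sections~\ref{sec:label}--\ref{sec:proof} we assume that all payoffs lie in $\{0,1,2\}$.

\subsection{A labeling procedure}\label{sec:label}

We use a version of retrograde analysis; see~\cite{AHMS12} for the zero-sum case. Put $t_i=1$ if $u_i(c)=0$, and $t_i=2$ otherwise. Thus $t_i-1\le u_i(c)$ for all $i$.

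First give every terminal $a$ the label $\lambda(a)=a$. Then, as long as possible, select an unlabeled position $v\in V_i$, for some $i$, and a labeled successor $s(v)$ by one of the following rules, and put $\lambda(v)=\lambda(s(v))$.
\begin{itemize}
\item[(L1)] The successor satisfies $u_i(\lambda(s(v)))\ge t_i$.
\item[(L2)] All successors of $v$ are labeled, none of them qualifies for (L1), and $s(v)$ maximizes $u_i(\lambda(\cdot))$ among them.
\end{itemize}
Let $R$ be the set of positions that remain unlabeled. Each $v\in R$ has a successor in $R$. Choose one as $s(v)$ and put $\lambda(v)=c$. We obtain a profile $s$ whose outcome from any position $v$ is $\lambda(v)$. The labels outside $R$ are terminals.

\begin{lemma}\label{lem:label}
For every initial position $v_0$, if player $i$ has a profitable deviation from $s$, then $u_i(\lambda(v_0))=1$ and $u_i(c)=0$.
\end{lemma}

\begin{proof}
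Let $\ell=u_i(\lambda(v_0))$. No deviation is profitable if $\ell=2$. It suffices to show the same for $\ell<t_i$, since the only remaining case is $\ell=t_i=1$.

The set $H=\{v: u_i(\lambda(v))\le \ell\}$ contains $v_0$ and is closed under the moves of $s$. Let $v\in H\cap V_i$. If $v\notin R$, then $v$ was labeled by (L2), so all its successors were labeled earlier and lie in $H$. If $v\in R$, then $u_i(c)\le \ell$, so $R\subseteq H$. Each successor $v'\notin R$ of $v$ fails (L1), so $u_i(\lambda(v'))\le t_i-1\le u_i(c)\le \ell$.

Thus the play of any $i$-deviation stays in $H$. If it is finite, player $i$ gets at most $\ell$. If it is infinite, it meets $R$, because otherwise each of its moves would lead to a position labeled earlier. Then $u_i(c)\le \ell$.
\end{proof}

Taking all payoffs in $\{0,2\}$ gives the following fact. We claim no novelty for it; compare the results on reachability and safety games in~\cite{Keh18,AMS26}, the latter of which uses similar rules.

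\begin{corollary}\label{cor:two}
Every two-level game has a subgame perfect NE, which can be found in polynomial time.
\end{corollary}

\subsection{Three reductions}\label{sec:red}

The first two reductions are essentially those of~\cite[Lemmas 4--6]{BGM25}.
\begin{itemize}
\item[(R1)] Let $v\in V_i$ have an exit to $a$. Suppose that $u_i(a)=2$, or that all successors of $v$ are terminals and $a$ is a best one for $i$. Delete the moves from $v$, and make $v$ a terminal with the payoffs of $a$.
\item[(R2)] Let $v\in V_i$ have a non-terminal successor and an exit to $a$ with $u_i(a)=0$. Delete this exit.
\end{itemize}
If neither applies, then the game has the following properties.
\begin{itemize}
\item[(P1)] Every non-terminal position has a non-terminal successor.
\item[(P2)] Every exit gives payoff $1$ to the player who controls it.
\end{itemize}

The third reduction removes a terminal together with an attractor. For a terminal $a$, let $L(a)=\{i:u_i(a)=0\}$. Build a set $W(a)$ by starting from $\{a\}$ and adding, as long as possible, a position $v\in V_i$ such that
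\begin{itemize}
\item $i\notin L(a)$ and some successor of $v$ is already in the set, or
\item $i\in L(a)$ and all successors of $v$ are already in the set.
\end{itemize}
When $v$ is added, fix a successor $\tau(v)$ added before it. Note that $a$ is the only terminal in $W(a)$. Induction on the order of addition gives the following property.
\begin{itemize}
\item[($*$)] Let $s$ agree with $\tau$ on $W(a)\setminus\{a\}$. If the play of $s$, or of an $i$-deviation from $s$ with $i\in L(a)$, meets $W(a)$, then it ends in $a$.
\end{itemize}
Since $W(a)$ cannot be enlarged, every non-terminal position outside $W(a)$ has a successor outside $W(a)$, and every move entering $W(a)$ is controlled by a player of $L(a)$. In particular, the next reduction creates no new terminals.
\begin{itemize}
\item[(R3)] Let $a$ be a terminal with $v_0\notin W(a)$. Delete all positions of $W(a)$.
\end{itemize}

\begin{lemma}\label{lem:lift}
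Let $\Gamma'$ be obtained from $\Gamma$ by (R1), (R2), or (R3). Every NE $s'$ of $\Gamma'$ extends to an NE $s$ of $\Gamma$. The play of $s$ is finite if the play of $s'$ is finite.
\end{lemma}

\begin{proof}
Put $s(v)=a$ for (R1), put $s=s'$ for (R2), and use $\tau$ on $W(a)\setminus\{a\}$ for (R3). Then $s$ and $s'$ have the same play, apart from a possible last move $(v,a)$ in (R1), and they give the same payoffs.

Consider an $i'$-deviation from $s$. If its play avoids the position $v$ in (R1), the deleted exit in (R2), or the set $W(a)$ in (R3), then it is also the play of an $i'$-deviation from $s'$. Hence the deviation is not profitable. Suppose now that it does not.

For (R1), player $i'$ gets at most $u_{i'}(a)$, which is what the same deviation gives in $\Gamma'$. For (R2), the deleted exit is not a move of $s$, so $i'$ controls it and gets $0$. For (R3), the move by which the play enters $W(a)$ is not a move of $s$, so $i'$ controls it. Thus $i'\in L(a)$, and by ($*$) she gets $0$.
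\end{proof}

Call a terminal $a$ \emph{free} if no player $i$ has both $u_i(a)=1$ and $u_i(c)=2$.

\begin{lemma}\label{lem:free}
Suppose that (P1) and (P2) hold, that $a$ is a free terminal reachable from $v_0$, and that every path from $v_0$ to a terminal meets $W(a)$. Suppose also that $v_0\in W(a)$ or that $u_i(c)=0$ for all $i$. Then there is an NE with outcome $a$.
\end{lemma}

\begin{proof}
Let $s$ follow a shortest path from $v_0$ to $W(a)$, agree with $\tau$ on $W(a)\setminus\{a\}$, and choose non-terminal successors elsewhere. Then $g(s)=a$, and all exits used by $s$ lead to $a$.

A player with $u_i(a)=2$ cannot gain. If $u_i(a)=1$, then an $i$-deviation ends in $a$, or ends with an exit controlled by $i$, or gives $c$. The payoff is at most $1$ in each case, by (P2) and since $a$ is free. Finally, let $u_i(a)=0$. If the play of an $i$-deviation meets $W(a)$, it ends in $a$ by ($*$). Otherwise $v_0\notin W(a)$ and the play is infinite, so the payoff is $u_i(c)=0$.
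\end{proof}

The two hypotheses on paths hold automatically when $v_0\in W(a)$. The other case of the lemma is needed only in Section~\ref{sec:more}.

\subsection{Proof of Theorem~\ref{thm:three}}\label{sec:proof}

\noindent{\bf Reducing the game.}
Apply (R1)--(R3) as long as possible. Each step decreases $|V|+|E|$, keeps the payoffs of $c$, and creates no new payoff values. Hence a player who is ternary at the end was ternary at the start, with the same rank of $c$, and conditions (a) and (b) are preserved. By Lemma~\ref{lem:lift} it suffices to find an NE of the final game. We may assume that its initial position is not a terminal.

Change the payoffs of each non-ternary player, preserving their order, so that they lie in $\{0,2\}$. If a reduction becomes applicable, repeat the process. Eventually no reduction applies and \emph{only ternary players ever get payoff $1$}. Then (P1) and (P2) hold, and $v_0\in W(a)$ for every terminal $a$. If some terminal is free, Lemma~\ref{lem:free} gives an NE. So we may assume:
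\begin{itemize}
\item[(P3)] For every terminal $a$, some ternary player $i$ who likes $c$ has $u_i(a)=1$.
\end{itemize}

Suppose that no ternary player dislikes $c$. Then any profile without exits is an NE. Indeed, its outcome is $c$, and a player can change this only by an exit of her own. By (P2) she then gets $1$, so she is ternary and $u_i(c)\ge1$.

So we may assume that some ternary player dislikes $c$. In particular, there is a terminal, and by (P3) some ternary player likes $c$. That player gets $0$ at some terminal, and (P3) applied to this terminal gives a second ternary player who likes $c$. This is impossible in case (b), which is therefore settled.

In case (a) there are now exactly three ternary players. Number them so that player $1$ dislikes $c$ and players $2$ and $3$ like $c$. Then $t_1=1$ and $t_2=t_3=2$, and (P3) becomes
\begin{equation}\label{eq:key}
u_2(a)=1\quad\text{or}\quad u_3(a)=1\qquad\text{for every terminal }a.
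\end{equation}

\medskip\noindent{\bf Constructing the profile.}
Run the labeling procedure, breaking ties in (L2) at a position of player $i$ as follows.
\begin{itemize}
\item[(T0)] If the maximum of $u_i(\lambda(\cdot))$ is $0$, choose a successor with the largest $u_1(\lambda(\cdot))$.
\item[(T1)] If the maximum is $1$, which forces $i\in\{2,3\}$, choose a maximizer with the largest $u_{5-i}(\lambda(\cdot))$.
\end{itemize}
Let $s$ be the resulting profile and $o=\lambda(v_0)$. By Lemma~\ref{lem:label}, $s$ is an NE unless $u_1(o)=1$. Assume therefore that $u_1(o)=1$. Then $o$ is a terminal and $v_0\notin R$. Let
\[
X=\{v\in V\setminus V_T:\ s(v)\in V_T\text{ and }u_1(s(v))=2\}.
\]
By (P2), the owner of $v\in X$ gets $1$ at $s(v)$. So the owner is player $2$ or $3$, and $v$ was labeled by (L2) with the tie rule (T1). Using (P1), let $s'(v)$ be any non-terminal successor of $v$ for $v\in X$, and let $s'=s$ elsewhere. All positions on the play of $s$ have label $o$, so none lies in $X$. Hence $g(s')=o$.

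\medskip\noindent{\bf The profile $s'$ is an NE.}
No move of $s'$ enters a terminal worth $2$ to player $1$, and by (P2) no move of player $1$ does. As $u_1(c)=0$, player $1$ cannot gain. A player with $u_i(o)=2$ cannot gain either.

For each remaining player $i$ we give a set $H\subseteq V\setminus R$ such that
\begin{itemize}
\item $v_0\in H$, and $u_i(\lambda(v))\le u_i(o)$ for all $v\in H$;
\item every move that an $i$-deviation from $s'$ can make at a position of $H$ leads to a position of $H$ that was labeled earlier.
\end{itemize}
Every $i$-deviation then ends in a terminal of $H$, and so it is not profitable.

\medskip\noindent{\bf Case 1: $u_i(o)=0$.}
Take
\[
H=\{v\notin R:\ u_i(\lambda(v))=0,\ u_1(\lambda(v))\le1\}.
\]
This set is disjoint from $X$. So at a non-terminal $v\in H\setminus V_i$ the move goes to $s(v)$, which was labeled earlier and has the same label. A position $v\in H\cap V_i$ was labeled by (L2). Each of its successors $v'$ was labeled earlier and has $u_i(\lambda(v'))=0$. By (T0), also $u_1(\lambda(v'))\le u_1(\lambda(v))\le1$. Thus $v'\in H$.

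\medskip\noindent{\bf Case 2: $u_i(o)=1$ and $i\ne1$.}
Then $i\in\{2,3\}$. Put $j=5-i$ and take
\[
H=\{v\notin R:\ u_i(\lambda(v))\le1\}.
\]
Since $t_i=2$, a position of $H\cap V_i$ was labeled by (L2), so all its successors were labeled earlier and lie in $H$. At a non-terminal $v\in H\setminus(V_i\cup X)$ the move goes to $s(v)$, as in Case 1.

It remains to consider $v\in H\cap X\cap V_j$. As $v$ was labeled by (L2), the position $v'=s'(v)$ was labeled earlier, and $\lambda(v')$ is a terminal. Suppose that $u_i(\lambda(v'))=2$. By~\eqref{eq:key}, we have $u_j(\lambda(v'))=1=u_j(\lambda(v))$, so $v'$ was one of the maximizers at $v$. Rule (T1) then gives $u_i(\lambda(v))=2$, contrary to $v\in H$. Thus $v'\in H$.

\medskip
Hence $s'$ is an NE. There are at most $|V|+|E|$ reductions, and all the constructions above take polynomial time. \qed

\subsection{The numbers of players and levels in NE-free games}

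\begin{theorem}\label{thm:levels}
For positive integers $n$ and $k$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $n\ge3$, $k\ge3$, and $(n,k)\ne(3,3)$.
\item Some $n$-person $k$-level DGMP game has no NE in pure stationary strategies.
\item Some such game has no NE in independently mixed strategies under the Markovian evaluation.
\item Some such game has no NE in independently mixed strategies under the a priori evaluation.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). If $n\ge4$, then Theorems~\ref{thm:markov} and~\ref{thm:apriori} give (iii) and (iv). If $n=3$, then $k\ge4$, and the game of~\cite{BGMOV} with payoffs~\eqref{eq:old} gives (iii) and (iv).

Each of (iii) and (iv) implies (ii), because a pure NE $s$ remains an NE under both evaluations. Indeed, let player $i$ alone randomize. Any outcome of positive probability is the outcome of a walk from $v_0$ that follows $s$ outside $V_i$. A finite walk contains a simple path to the same terminal, and an infinite walk closes a cycle at its first repeated position. So each such outcome is also obtained by a pure $i$-deviation.

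Finally, (ii) implies (i). A game with at most two players has an NE by~\cite{BG03}, a two-level game has one by Corollary~\ref{cor:two}, and the case $n=k=3$ is covered by Theorem~\ref{thm:three}.
\end{proof}

\section{Approximate equilibria}\label{sec:approx}

We can now answer question ($Q_n$). Recall from~\eqref{eq:eps} that $\eps_3=1/3$ and $\eps_n=1/2$ for $n\ge4$.

\begin{theorem}\label{thm:main}
For every $n\ge3$, the following statements hold for normalized $n$-person DGMP games and pure stationary strategies.
\begin{enumerate}[(i)]
\item Every game has an $\eps_n$-NE, which can be found in polynomial time. For $n\ge4$ it can be chosen subgame perfect.
\item Some game has no $\eps$-NE for any $\eps<\eps_n$.
\item It is NP-hard to distinguish the games that have an NE from the games that have no $\eps$-NE for any $\eps<\eps_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $n=3$, replace each payoff by $0$, $1$, or $2$ according to whether it lies in $[0,1/3]$, $(1/3,2/3]$, or $(2/3,1]$. Theorem~\ref{thm:three}(a) gives an NE of the rounded game. No deviation from it takes the deviator's original payoff to a higher interval, so no gain exceeds $1/3$. For $n\ge4$, use the intervals $[0,1/2]$ and $(1/2,1]$ and Corollary~\ref{cor:two}.

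\smallskip
(ii) Let $\Gamma^*=\Gamma_3$ if $n=3$. If $n\ge4$, let $\Gamma^*=\Gamma_4$ with all $m_i=1/2$. Apply Propositions~\ref{prop:four} and~\ref{prop:three}.

\smallskip
(iii) We follow the known scheme of offering a player an NE-free game as an alternative to a hard instance; see~\cite{HS20}. We reduce from satisfiability of CNF formulas in which each clause is \emph{positive} (no variable is negated) or \emph{negative} (all variables are negated). This problem is NP-hard: in an arbitrary CNF, replace each literal $\neg x$ by a new variable $x'$ and add the clauses $x\vee x'$ and $\neg x\vee\neg x'$.

Let $h$ be player $2$ of $\Gamma_3$ or player $3$ of $\Gamma_4$, respectively. By always exiting, $h$ avoids $c$ in $\Gamma^*$ and so secures at least $\eps_n$ there. Let $p$ and $q$ be two other players. Given a formula with non-empty clauses, add to $\Gamma^*$ three terminals $d,\mathsf T,\mathsf F$ and the following positions:
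\begin{itemize}
\item a new initial position $r$ of player $h$, with moves to $r^+$ and to the initial position of $\Gamma^*$;
\item a position $r^+$ of player $p$, with moves to $r^-$ and to all positive clauses;
\item a position $r^-$ of player $q$, with moves to $d$ and to all negative clauses;
\item for each clause, a position of player $h$ with moves to its variables;
\item for each variable, a position of player $h$ with moves to $\mathsf T$ and $\mathsf F$.
\end{itemize}
Put $u_h(d)=u_p(\mathsf F)=u_q(\mathsf T)=1$. All other payoffs at the new terminals are $0$.

Suppose that the formula has a satisfying assignment. Move from each variable to its truth value, from each positive clause to a true variable, and from each negative clause to a false one. Let the play be $r,r^+,r^-,d$, and choose the moves in $\Gamma^*$ arbitrarily. Player $h$ gets $1$. Player $p$ can obtain only $d$ or $\mathsf T$, player $q$ only $d$ or $\mathsf F$, and nobody else can change the play. So this profile is an NE.

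Conversely, let $s$ be an $\eps$-NE with $\eps<\eps_n$. Its play does not enter $\Gamma^*$, since $\Gamma^*$ has no $\eps$-NE. It does not end in $\mathsf T$ or $\mathsf F$, since $h$ would gain at least $\eps_n$ by entering $\Gamma^*$. So it ends in $d$, where $p$ and $q$ get $0$. As neither of them can gain $1$, the profile $s$ leads from every positive clause to $\mathsf T$ and from every negative clause to $\mathsf F$. Its moves at the variables therefore form a satisfying assignment.
\end{proof}

The same rounding, combined with Theorem~\ref{thm:three}(b), shows that the bound $1/3$ holds for any number of players unless at least two of them value the infinite play highly.

\begin{corollary}\label{cor:third}
A normalized game in which $u_i(c)>2/3$ for at most one player $i$ has a $1/3$-NE. For every $n\ge3$, the constant $1/3$ is best possible in this class, as $\Gamma_3$ shows.
\end{corollary}

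\section{Two further consequences}\label{sec:more}

\subsection{Games in which every terminal is preferred to $c$}

A game satisfies condition ($C$) if $u_i(c)<u_i(a)$ for all players $i$ and terminals $a$. The next statement was proved in~\cite[Theorem 1]{BGM25} for games with at most three terminals.

\begin{theorem}\label{thm:C}
Suppose that a DGMP game satisfies ($C$) and that each $u_i$ takes at most three values on $V_T$. Then the game has an NE. If some terminal is reachable from $v_0$, then it has an NE with a finite play.
\end{theorem}

\begin{proof}
If no terminal is reachable, every profile is an NE. Otherwise, map the terminal payoffs of each player into $\{0,1,2\}$, preserving their order, and set $u_i(c)=0$. By ($C$), an NE of the new game with a finite play is an NE of the original game.

We show by induction on $|V|+|E|$ that such an NE exists whenever the payoffs lie in $\{0,1,2\}$, all $u_i(c)$ are $0$, and a terminal is reachable. All terminals of such a game are free. If some reduction leaves a reachable terminal, then induction and Lemma~\ref{lem:lift} apply. Assume that none does. Then (R1) is not applicable, as it always leaves a reachable terminal.

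If (R2) is applicable, every path from $v_0$ to a terminal uses the exit it deletes. Only one terminal is then reachable, and any profile leading to it is an NE. Otherwise (P1) and (P2) hold. Let $a$ be a reachable terminal. Either $v_0\in W(a)$, or deleting $W(a)$ leaves no reachable terminal. In both cases every path from $v_0$ to a terminal meets $W(a)$, and Lemma~\ref{lem:free} applies.
\end{proof}

\subsection{The smallest NE-free game}

Boros et al.~\cite{BGMOV} asked whether their example has the least possible number of positions. It does.

\begin{corollary}
Every DGMP game with at most six positions, terminals included, has an NE.
\end{corollary}

\begin{proof}
Discard the players who control no position. An NE exists if there are at most two players~\cite{BG03}, or if each player controls exactly one position~\cite[Theorem 2]{BGM25} (break ties in the preferences arbitrarily). It also exists if there is at most one terminal, by Corollary~\ref{cor:two}. In the remaining case there are at least three players, more non-terminal positions than players, and at least two terminals. So there are exactly three players and two terminals, and Theorem~\ref{thm:three}(a) applies.
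\end{proof}

\section{Open ends}\label{sec:open}

Theorem~\ref{thm:main} concerns pure strategies. Its upper bounds carry over to independently mixed strategies, by the argument in the proof of Theorem~\ref{thm:levels}. Our lower bounds do not. For example, $\Gamma_4$ with all $m_i=1/2$ has an NE under the a priori evaluation, by Theorem~\ref{thm:apriori}. We do not know the best constants for the two evaluations.

For normalized games satisfying ($C$), one can shift the payoffs so that $u_i(c)=0$, and Corollary~\ref{cor:third} gives a $1/3$-NE for any number of players. We have not determined the best constant for this class.

One may also prescribe the number of levels separately for each player. The first case not covered here is that of three players, one of whom has two levels while the other two are unrestricted. Does every such game have an NE?

\appendix

\section*{Appendix A: Proof of Theorem~\ref{thm:markov}}

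In both appendices, $x_j$ and $y_j$ denote the probabilities of the exits $(w_j,a_j)$ and $(z_j,b_j)$, and $K_j=\{w_j,z_j\}$. A play can leave $K_j$ only through these exits. Hence a change of $x_j$ or $y_j$ affects only the plays that enter $K_j$, and it does not change the probability of entering $K_j$ at either position.

Suppose that there is an NE under the Markovian evaluation. Call a position \emph{visited} if it is reached with positive probability.

\medskip\noindent{\bf Step 1: if $w_j$ or $z_j$ is visited, then $x_j>0$.}
Let $x_j=0$. If $y_j>0$, then the plays entering $K_j$ end in $b_j$ almost surely, and player $4$ gains by setting $y_j=0$. If $y_j=0$, then these plays are infinite, and player $3$ gains by setting $x_j=1$.

\medskip\noindent{\bf Step 2: if $w_j$ is visited, then $z_j$ is not.}
By Step 1, the outcome $a_j$ has positive probability. If $y_j>0$, then player $3$ gains by setting $x_j=0$, since the plays entering $K_j$ then end in $b_j$ almost surely. So $y_j=0$, and these plays end in $a_j$ almost surely, where player $4$ gets $0$. If $z_j$ were visited, she would gain by setting $y_j=1$.

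\medskip\noindent{\bf Step 3: neither $z_1$ nor $z_2$ is visited.}
Suppose that $z_j$ is visited. By Step 2, $w_j$ is not. Hence $y_j=1$, and the play makes the move $(v_j,z_j)$ with positive probability. This move gives player $j$ payoff $0$. After the other move from $v_j$, the outcome is $b_j$ with probability at most $1-x_j$, which is less than $1$ by Step 1. All other outcomes give her a positive payoff, so she gains by always making the other move.

\medskip
By Step 3, the play passes through $v_1,v_2,v_3$ and ends in $a_1$ or $a_2$ almost surely. So player $3$ gets $m_3<1$. If $y_j>0$ for some $j$, she could get $1$ by moving to $w_j$ and setting $x_j=0$. Thus $y_1=y_2=0$. Choose $j$ such that $a_{3-j}$ has positive probability. Player $j$ gets less than $1$, whereas moving to $z_j$ gives $a_j$ or $c$, and so payoff $1$. This is a contradiction. \qed

\section*{Appendix B: Proof of Theorem~\ref{thm:apriori}}

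Let $\zeta_j$ be the probability that the play makes the move $(v_j,z_j)$, let $\omega$ be the probability that it reaches $v_3$, and let $\rho_j$ be the probability that player $3$ assigns to the move $(v_3,w_j)$. Under the a priori evaluation, a play entering $K_j$ has the following outcome probabilities.
\[
\begin{array}{c|ccc}
\text{entry}&a_j&b_j&c\\\hline
z_j&(1-y_j)x_j&y_j&(1-x_j)(1-y_j)\\
w_j&x_j&(1-x_j)y_j&(1-x_j)(1-y_j)
\end{array}
\]
Thus player $j\in\{1,2\}$ gets $1-y_j$ from $z_j$ and $1-(1-x_j)y_j$ from $w_j$. The expected payoffs $\phi_3$ and $\phi_4$ of players $3$ and $4$ are affine in each variable, and
\begin{align}
\frac{\partial\phi_3}{\partial x_j}&=\zeta_j(1-y_j)m_3+\omega\rho_j(m_3-y_j),\label{eq:d3}\\
\frac{\partial\phi_4}{\partial y_j}&=\zeta_j(m_4-1+x_j)-\omega\rho_j(1-x_j)(1-m_4).\label{eq:d4}
\end{align}
The payoff of an independently mixed strategy is an average of payoffs of pure strategies. So in an NE, every pure strategy drawn with positive probability is a best response.

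Suppose that an NE is given. We show that~\eqref{eq:apriori} fails.

\medskip\noindent{\bf Step 1: if $\zeta_j>0$, then $0<x_j<1$ and $0<y_j<1$.}
The signs of~\eqref{eq:d3} and~\eqref{eq:d4} give
\[
x_j=0\ \Longrightarrow\ y_j=0\ \Longrightarrow\ x_j=1\ \Longrightarrow\ y_j=1.
\]
Hence $x_j>0$ and $y_j>0$. If $y_j=1$, then the move $(v_j,z_j)$ gives player $j$ payoff $0$. Her other move leads to $b_j$ with probability at most $1-x_j<1$, so it gives a positive payoff. This contradicts $\zeta_j>0$. Therefore $y_j<1$, and consequently $x_j<1$.

\medskip\noindent{\bf Step 2: if $\zeta_j>0$, then $\omega>0$ and $\rho_j=1$.}
If $\omega=0$, then~\eqref{eq:d3} is positive, so $x_j=1$, contrary to Step 1. If $\rho_j<1$, then with positive probability player $3$ draws a pure strategy containing both $(v_3,w_{3-j})$ and $(w_j,z_j)$. Replacing the latter move by the exit to $a_j$ raises the payoff of this strategy by $\zeta_j(1-y_j)m_3>0$. So it is not a best response, a contradiction.

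\medskip\noindent{\bf Step 3: $\zeta_1=\zeta_2=0$.}
Suppose that $\zeta_j>0$. By Step 2 we have $\omega>0$ and $\rho_j=1$, and also $\zeta_{3-j}=0$, since $\rho_{3-j}\ne1$. As $\omega>0$, the position $v_{3-j}$ is reached with positive probability, so the move $(v_{3-j},z_{3-j})$ is assigned probability $0$. Hence the move $(v_j,v_{j+1})$ leads to $w_j$ with probability $1$. By Step 1 it gives player $j$ the payoff $1-(1-x_j)y_j>1-y_j$. This contradicts $\zeta_j>0$.

\medskip
Thus $\omega=1$. If $\rho_j>0$ and $x_j<1$, then~\eqref{eq:d4} gives $y_j=0$, and then~\eqref{eq:d3} gives $x_j=1$, a contradiction. So the outcome is $a_j$ with probability $\rho_j$, for $j=1,2$. Player $3$ gets $m_3$, and she could get $y_j$ by moving through $w_j$ to $z_j$. Hence $y_1,y_2\le m_3$. Player $j\in\{1,2\}$ gets $1-\rho_{3-j}(1-m_j)$, and she could get $1-y_j\ge1-m_3$ by moving to $z_j$. Therefore
\begin{equation}\label{eq:rho}
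\rho_{3-j}\le\frac{m_3}{1-m_j}\qquad(j=1,2).
\end{equation}
Adding these two inequalities shows that~\eqref{eq:apriori} fails.

Conversely, suppose that~\eqref{eq:apriori} fails. Choose a probability vector $(\rho_1,\rho_2)$ satisfying~\eqref{eq:rho}. Let players $1$ and $2$ move to $v_2$ and $v_3$, respectively, and put $x_j=1$ and $y_j=m_3$ for $j=1,2$. Player $4$ cannot affect the play, every pure strategy of player $3$ gives her $m_3$, and players $1$ and $2$ cannot gain by~\eqref{eq:rho}. So this profile is an NE. \qed

\end{document}
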